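# Majorization-Minimization without Bounded Level Sets: Worst-Case Rates and Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex problems, the known $O(1/n)$ rate of majorization-minimization with first-order surrogates involves the radius of the initial level set. The initial distance to a solution is known to suffice when the strong convexity $\rho$ of the surrogates is at least the smoothness $L$ of their errors. We study what happens when $\rho<L$. In high dimension, the rate $1/n$ is lost for every $\rho<L$. The worst-case exponent is of order $\sqrt{\rho/L}$, and it equals $2\sqrt{L\rho}/(L+\rho)$ when the errors are themselves $\rho$-strongly convex. In fixed dimension, every $\rho>0$ is enough: the iterates have finite length and converge to a solution, and the rate $1/n$ returns, with a constant that must grow at least exponentially with the dimension. Finite length and the rate $1/n$ also hold for the incremental scheme MISO. The proof rests on a new geometric inequality for polygonal paths. The inequality further shows that, for convex functions with a minimizer, the standard convergence theorem for abstract descent methods needs no Kurdyka–Łojasiewicz assumption.

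## 1. Introduction

Majorization-minimization replaces an objective by a sequence of simpler upper bounds. Mairal [15] analyzed many such methods at once through *first-order surrogates*, whose approximation errors have an $L$-Lipschitz gradient. The same notion underlies his incremental scheme MISO for

$$\min_{\theta\in\Theta}\Big[f(\theta)\triangleq\frac1T\sum_{t=1}^T f^t(\theta)\Big],\qquad \Theta\subseteq\mathbb R^p. \tag{1.1}$$

For convex $f$, that paper gives two kinds of guarantee. The first is $2LR^2/(n+2)$, where $R$ is the radius of the initial level set [15, Prop. 2.7]. This radius can be huge or infinite even if the algorithm starts next to a solution. The second is $LD^2/(2n)$, where $D$ is the initial distance to a solution, but it requires $\rho$-strongly convex surrogates with $\rho\ge L$ [15, Prop. 2.8]. The convex analysis of MISO has the same requirement [15, Prop. 3.3]. Proximal gradient surrogates satisfy it, whereas surrogates with anisotropic, changing curvature generally do not.

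In this paper, we ask what the initial distance guarantees when $\rho<L$. Write

$$K\triangleq\frac L\rho,\qquad \chi\triangleq\frac{L+\rho}{2\sqrt{L\rho}} .$$

Our answers are as follows.

| Setting | Result |
|---|---|
| $0<\rho<L$, arbitrary dimension | Error at most $2LD^2n^{-1/(2\sqrt K-1)}$; no exponent above $1/\chi<1$ is possible |
| Same, with $\rho$-strongly convex errors | Worst-case error exactly of order $LD^2n^{-1/\chi}$ |
| $0<\rho<L$, fixed dimension, batch or MISO | Finite length, convergence to a solution, error $O(LD^2/n)$ |
| No uniform $\rho>0$ | The objective may converge to a non-optimal value, even in the plane |

Level-set radii or coercivity assumptions are common in the analysis of coordinate descent and majorization-minimization [3, 12]. Wei, Qi and Jiang [21] showed that the objective values of certain descent methods converge without them. Bounds in terms of $D$ are available for MISO with isotropic quadratic models [19].

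Convergence of the iterates is usually proved in one of three ways. The first is Fejér monotonicity, which for variable metrics needs a summability condition on the changes of the metric [9]. The second is the Kurdyka–Łojasiewicz (KL) inequality [1, 6, 8, 13, 14]. Convex functions need not satisfy it [5], and several classical algorithms fail to converge on suitable smooth convex functions [7].

The third way is the closest to ours. Manselli and Pucci [16] bounded the length of steepest descent curves by a mean width. This was extended to self-contracted curves [10, 20], which include proximal gradient sequences [4], and to relaxations whose tolerance shrinks with the dimension [11]. Our sequences need not be self-contracted, and $K$ may be arbitrarily large.

Section 2 contains the dimension-free upper and lower bounds. Section 3 proves the geometric inequality and treats fixed dimension. Section 4 deals with MISO and general descent methods, and Section 5 lists what remains open. Standard facts are collected in Appendix A.

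## 2. Majorization-minimization in arbitrary dimension

All norms are Euclidean, and $L$-smooth means having an $L$-Lipschitz gradient. We make the following assumption.

**(A)** The set $\Theta$ is closed and convex, and $f:\mathbb R^p\to\mathbb R$ is convex and attains its minimum $f^\star$ over $\Theta$ at some $\theta^\star$.

**Definition 2.1** (First-order surrogates [15]). We write $g\in\mathcal S_L(f,\kappa)$ when the error $h\triangleq g-f$ is $L$-smooth, satisfies $h(\kappa)=0$ and $\nabla h(\kappa)=0$, and is non-negative at the minimizers of $g$ over $\Theta$. We write $g\in\mathcal S_{L,\rho}(f,\kappa)$ if $g$ is also $\rho$-strongly convex. The surrogate is *majorizing* if $h\ge0$ everywhere.

> **Algorithm 1** (Batch scheme). Start from $\theta_0\in\Theta$. For $n\ge1$, choose a surrogate $g_n$ of $f$ near $\theta_{n-1}$, and let $\theta_n$ minimize $g_n$ over $\Theta$.

We set $r_n\triangleq f(\theta_n)-f^\star$ and $R_n\triangleq\|\theta_n-\theta^\star\|$, and assume $D\triangleq R_0>0$.

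**Lemma 2.2** (Basic inequalities). *Assume (A), let $g\in\mathcal S_{L,\rho}(f,\kappa)$, and let $\theta'$ minimize $g$ over $\Theta$. For all $\theta\in\Theta$,*

$$f(\theta')+\tfrac\rho2\|\theta'-\theta\|^2\le f(\theta)+\tfrac L2\|\theta-\kappa\|^2, \tag{2.1}$$

$$f(\theta)\ge f(\theta')-\nabla h(\theta')^\top(\theta-\theta'). \tag{2.2}$$

*The second inequality holds for any $g$ such that $h=g-f$ is differentiable.*

*Proof.* Inequality (2.1) is part of [15, Lemma 2.3]. For (2.2), let $t\downarrow0$ in

$$0\le g(\theta'+t(\theta-\theta'))-g(\theta')\le t\big(f(\theta)-f(\theta')\big)+t\nabla h(\theta')^\top(\theta-\theta')+o(t).\qquad\square$$

When $g_n\in\mathcal S_{L,\rho}(f,\theta_{n-1})$, taking $\theta=\theta_{n-1}$ and $\theta=\theta^\star$ in (2.1) gives

$$r_n+\tfrac\rho2\|\theta_n-\theta_{n-1}\|^2\le r_{n-1},\qquad R_n\le\sqrt K R_{n-1},\qquad r_1\le \tfrac12LD^2. \tag{2.3}$$

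In particular, $e_n\triangleq2r_n/(LD^2)\le1$ for $n\ge1$.

### 2.1. Convergence analysis

The iterates may move away from $\theta^\star$, but we show that they can do so only by decreasing the objective. The next lemma turns such a trade-off into a rate. It adapts the argument of Nesterov used in [15, Prop. 2.7].

**Lemma 2.3** (From distances to rates). *Assume (A) and $g_n\in\mathcal S_{L,\rho}(f,\theta_{n-1})$. Let $\alpha,M\ge1$, and suppose that $R_n^2e_n^{\alpha-1}\le MD^2$ whenever $n\ge1$ and $e_n>0$. Then $e_n\le(4M/n)^{1/\alpha}$ for all $n\ge1$.*

*Proof.* Suppose $e_{n+1}>0$. Inequality (2.1) at $(1-t)\theta_n+t\theta^\star$ gives $e_{n+1}\le(1-t)e_n+t^2Me_n^{1-\alpha}$. With $t=e_n^\alpha/(2M)$, we get $e_{n+1}\le e_n(1-e_n^\alpha/(4M))$. Hence $e_{n+1}^{-\alpha}\ge e_n^{-\alpha}+1/(4M)$, and we sum, starting from $e_1\le1$. $\square$

**Proposition 2.4** (Dimension-free analysis for $\mathcal S_{L,\rho}$). *Assume (A) and $g_n\in\mathcal S_{L,\rho}(f,\theta_{n-1})$ with $0<\rho<L$. Then $R_nr_n^{\sqrt K-1}$ is non-increasing, and for all $n\ge1$,*

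$$f(\theta_n)-f^\star\le 2LD^2\,n^{-1/(2\sqrt K-1)} .$$

*Proof.* For the monotonicity, only steps with $R_n>R_{n-1}$ need attention. By (2.3), we can then write $R_n=(1+(\sqrt K-1)t)R_{n-1}$ with $t\in(0,1]$. The point $\theta=(1-t)\theta_{n-1}+t\theta^\star$ satisfies

$$\|\theta_n-\theta\|\ge R_n-(1-t)R_{n-1}=\sqrt K\,tR_{n-1}=\sqrt K\|\theta-\theta_{n-1}\| .$$

Thus (2.1) gives $r_n\le f(\theta)-f^\star\le e^{-t}r_{n-1}$, while $R_n\le e^{(\sqrt K-1)t}R_{n-1}$. This proves the first claim.

Since $R_1^2\le KD^2$ and $e_1\le1$, Lemma 2.3 applies with $\alpha=2\sqrt K-1$ and $M=K$. Finally, $4K=(\alpha+1)^2\le4^\alpha$. $\square$

The exponent improves when the strong convexity comes from the error, as in proximal point methods with a variable metric.

**Proposition 2.5** (Dimension-free analysis for strongly convex errors). *In the setting of Proposition 2.4, assume that the errors $h_n=g_n-f$ are $\rho$-strongly convex. There is a constant $C_K$, depending only on $K$, such that for all $n\ge1$,*

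$$f(\theta_n)-f^\star\le C_K\,LD^2\,n^{-1/\chi}.$$

*Proof.* Fix $n$ with $r_n>0$, and put $\Phi_k\triangleq R_k^2e_k^{\chi-1}$.

*One step.* Let $k\le n$. If $R_k\le R_{k-1}$, then $\Phi_k\le\Phi_{k-1}$. Otherwise, define

$$t_k=1-\frac{R_{k-1}}{R_k}\in\big(0,1-K^{-1/2}\big],\quad s=-\nabla h_k(\theta_k),\quad \Delta=\theta_k-\theta_{k-1},\quad y=\frac{\theta_k-\theta^\star}{R_k}.$$

By (2.2), we have $s^\top y\ge r_k/R_k$ and $-s^\top\Delta\le r_{k-1}-r_k$. Moreover $\Delta^\top y\ge t_kR_k$, and (A.1) gives $\|s\|\|\Delta\|\le-\chi s^\top\Delta$. By (A.2),

$$2t_kr_k\le2(s^\top y)(\Delta^\top y)\le\|s\|\|\Delta\|+s^\top\Delta\le(\chi-1)(r_{k-1}-r_k).$$

Therefore

$$\frac{\Phi_{k-1}}{\Phi_k}\ge(1-t_k)^2\Big(1+\frac{2t_k}{\chi-1}\Big)^{\chi-1}\ge e^{-Ct_k^2},$$

where $C$ depends only on $K$. Indeed, the logarithm of the middle expression is smooth on $[0,1-K^{-1/2}]$ and vanishes at $0$ together with its derivative.

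*Summation.* Let $m$ be the last index in $[1,n]$ with $R_m^2\le KD^2$; it exists by (2.3). Over the steps $k\in(m,n]$ that increase $R_k$,

$$\sum t_k^2\le\frac{\sum_{k>1}\|\theta_k-\theta_{k-1}\|^2}{KD^2}\le\frac{2r_1}{\rho KD^2}\le1 .$$

Hence $\Phi_n\le e^CKD^2$, and Lemma 2.3 applies with $\alpha=\chi$. $\square$

### 2.2. Examples of slow convergence

We now show that the exponent $1/\chi$ is exact. We take $\Theta=\mathbb R^p$ and use the surrogates

$$g_n(\theta)=f(\theta)+\tfrac12(\theta-\theta_{n-1})^\top \mathbf H_n(\theta-\theta_{n-1}). \tag{2.4}$$

If $\rho\mathbf I\preceq\mathbf H_n\preceq L\mathbf I$, they are majorizing and satisfy the assumptions of Proposition 2.5. As in the classical lower bounds of [17], the objective is a maximum whose pieces become active one at a time. Here the metric inflates the inactive coordinates while the active ones shrink.

**Proposition 2.6** (Lower bounds). *Let $0<\rho<L$ and $c\triangleq(\chi-1)/(32\chi)$. Each of the following holds for some weighted $\ell_\infty$-norm $f$ and some run of Algorithm 1 with surrogates (2.4) and $\rho\mathbf I\preceq\mathbf H_n\preceq L\mathbf I$.*

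*(i) For any given $n\ge1$, in dimension $n+1$, we have $r_n\ge cLD^2n^{-1/\chi}$.*

*(ii) In any given dimension $p\ge2$, there is an $n$ such that*

$$R_n^2\ge\Big(\frac{\chi+3}4\Big)^{p-1}D^2\quad\text{and}\quad r_n\ge c\Big(\frac{\chi+3}4\Big)^{p-2}\frac{LD^2}{n}.$$

*Proof.* The run consists of $P$ straight phases in dimension $P+1$. Phase $k$ has $N_k$ steps.

*Scalar sequences.* Fix $\omega_0\ge2$, and set $X_0=m_0=1$ and $\varphi_0=(L+\rho)/(2\omega_0)$. For $0\le k<P$, choose an integer $N_k\in[1,\omega_k/2]$, put $\varepsilon_k=N_k/\omega_k$, and define

$$\varphi_{k+1}=(1-\varepsilon_k)\varphi_k,\qquad m_{k+1}=(1+(\chi-1)\varepsilon_k)m_k,$$

$$X_{k+1}^2=X_k^2\Big(1+(\chi-1)\big(\varepsilon_k+\tfrac\chi2\varepsilon_k^2\big)\Big),\qquad \omega_{k+1}=\frac{(L+\rho)X_{k+1}^2}{2\varphi_{k+1}} .$$

Then $\omega_{k+1}\ge\omega_k(1+\chi\varepsilon_k)=\omega_k+\chi N_k$. Let

$$Y_k=\sqrt{\tfrac{\chi+1}{\chi-1}}\,X_k,\qquad X_k'=(1-\varepsilon_k)X_k,\qquad Y_k'=(1+(\chi-1)\varepsilon_k)Y_k .$$

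Expanding the squares shows that

$$X_k'^2+Y_k'^2=X_{k+1}^2+Y_{k+1}^2. \tag{2.5}$$

*The objective.* Let $c_0=1$, $c_j=(X_j^2-X_{j-1}'^2)^{1/2}>0$ for $0<j<P$, and $c_P=Y'_{P-1}$. Define

$$f(\theta)=\max_{0\le j\le P}\frac{\varphi_j}{c_j}|\theta[j]|,\qquad z_k[j]=\begin{cases}c_j\varphi_k/\varphi_j,& j\le k,\\ c_jm_k/m_j,& j\ge k,\end{cases}\qquad 0\le k\le P.$$

Since $\varphi$ decreases and $m$ increases, $f(z_k)=\varphi_k$, and every coordinate $j\le k$ attains the maximum at $z_k$.

For $k<P$, write $z_k=a_k+b_k$, where $a_k$ keeps the coordinates $j\le k$. Then

$$z_{k+1}=(1-\varepsilon_k)a_k+(1+(\chi-1)\varepsilon_k)b_k .$$

Forward induction gives $\|a_k\|=X_k$. By (2.5), $c_j^2=Y_{j-1}'^2-Y_j^2$ for $0<j<P$, so backward induction gives $\|b_k\|=Y_k$. We start from $\theta_0=z_0$. Thus $D^2=2\chi/(\chi-1)$ and $\|z_P\|=DX_P$.

*The surrogates.* The coordinates $j\le k$ attain the maximum on the whole segment $[z_k,z_{k+1}]$. Averaging the gradients of these pieces with weights $a_k[j]^2/X_k^2$ shows that $s_k\triangleq\varphi_ka_k/X_k^2$ is a subgradient of $f$ all along the segment.

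Put $\Delta_k=(z_{k+1}-z_k)/N_k$. Its components along $-a_k$ and $b_k$ have lengths $X_k/\omega_k$ and $\sqrt{\chi^2-1}\,X_k/\omega_k$. The angle between $\Delta_k$ and $-s_k$ therefore has cosine $1/\chi$, and

$$\|\Delta_k\|=\frac{\chi X_k}{\omega_k}=\frac{\|s_k\|}{\sqrt{L\rho}} .$$

The vector $(\sqrt L,\sqrt\rho)$ and its image under $\operatorname{diag}(\rho,L)$ have the same angle and the same ratio of norms. Hence there is a symmetric $\mathbf H$ with spectrum in $\{\rho,L\}$ such that $s_k+\mathbf H\Delta_k=0$. With this matrix in (2.4), Algorithm 1 goes from $z_k$ to $z_{k+1}$ in $N_k$ steps equal to $\Delta_k$.

*Proof of (i).* Take $P=n$ and $N_k=1$, so that $\omega_k\ge2+\chi k$. Then

$$\varphi_n\ge\frac{\varphi_0}2\exp\Big(-\sum_{k=1}^{n-1}\frac1{1+\chi k}\Big)\ge\frac{\varphi_0}2(\chi n)^{-1/\chi}\ge\frac{\varphi_0}3n^{-1/\chi}. \tag{2.6}$$

With $\omega_0=2$, we have $\varphi_0\ge L/4=4cLD^2$.

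*Proof of (ii).* Take $P=p-1$, $N_k=\lfloor\omega_k/2\rfloor$ and $n=\sum_kN_k$. Then $\varepsilon_k\in[1/4,1/2]$ and $X_k^2\ge((\chi+3)/4)^k$, which gives the bound on $R_n$. Moreover,

$$nr_n\ge N_{P-1}\varphi_P\ge\frac{\omega_{P-1}\varphi_{P-1}}8\ge\frac{LX_{P-1}^2}{16}=cLD^2X_{P-1}^2 .\qquad\square$$

The loss of the rate $1/n$ also occurs for smooth objectives.

**Corollary 2.7** (Quadratic surrogates). *Let $0<\rho<L$ and $\gamma>1/\chi$. There is $c'>0$ such that, for every $n\ge1$, some $\rho$-smooth convex function $\tilde f$ and some run of*

$$\theta_{k+1}=\theta_k-\mathbf H_k^{-1}\nabla\tilde f(\theta_k),\qquad\rho\mathbf I\preceq\mathbf H_k\preceq L\mathbf I,$$

*satisfy $r_n\ge c'LD^2n^{-\gamma}$. The corresponding quadratic surrogates are majorizing and belong to $\mathcal S_{L,\rho}$.*

*Proof.* Choose $\rho<\rho'<L'<L$ whose constant $\chi'$ satisfies $1/\chi'\le\gamma$. Run the construction above for $(L',\rho')$, with $P=n+1$, $N_k=1$ and a large $\omega_0$. From $s_k^\top z_{k+1}=\varphi_{k+1}$, we get $s_k^\top s_{k+1}=\|s_{k+1}\|^2$. Thus, uniformly in $k$ and $n$,

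$$\|s_{k+1}-s_k\|^2=\|s_k\|^2-\|s_{k+1}\|^2=O(1/\omega_0)\|s_k\|^2 .$$

Let $\tilde f$ be the $\rho$-smooth Moreau envelope of $f$, and set $\theta_k=z_k+s_k/\rho$. Then $\nabla\tilde f(\theta_k)=s_k$, $\tilde f(\theta_k)\ge\varphi_k$, and $\min\tilde f=\tilde f(0)=0$.

We can write $\theta_{k+1}-\theta_k=-(\mathbf H'^{-1}+\mathbf E)s_k$, where $\mathbf H'$ has spectrum in $[\rho',L']$ and $\mathbf E$ is a scaled reflection of norm $O(\omega_0^{-1/2})$. For $\omega_0$ large enough, independently of $n$, the symmetric matrix $\mathbf H'^{-1}+\mathbf E$ has spectrum in $[1/L,1/\rho]$. Since $\|\theta_0\|$ does not depend on $n$, inequality (2.6) gives the bound. Finally, the surrogate errors are convex because $\mathbf H_k\succeq\rho\mathbf I$, and they are $L$-smooth because $\tilde f$ is convex. $\square$

Without a uniform $\rho$, the algorithm can fail altogether. We use a function that has stationary sequences which are not minimizing, a phenomenon studied in [2].

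**Proposition 2.8** (Failure without uniform strong convexity). *Let $f(\theta)=\|\theta\|-\theta[1]$ on $\mathbb R^2$, so that $f^\star=0$ is attained. There is a run of Algorithm 1 with surrogates (2.4) and $0\prec\mathbf H_n\preceq\mathbf I$ such that $f(\theta_n)\to1$.*

*Proof.* Let $y(a,b)=((a^2-b^2)/2,\,ab)$, so that $f(y(a,b))=b^2$. For $s=\nabla f(y(a,b))$, direct computation gives

$$\|s\|^2=\frac{4b^2}{a^2+b^2},\qquad s^\top\big(y(a',b')-y(a,b)\big)=b'^2-b^2-\frac{(ab'-a'b)^2}{a^2+b^2}.$$

Take $y_m=y(m,1+4/m)$ and $s_m=\nabla f(y_m)$. Then $m^2\|s_m\|^2\to4$ and $m^2s_m^\top(y_{m-1}-y_m)\to7$.

For large $m$, the vector $w=y_{m-1}-y_m-s_m$ therefore satisfies $w^\top s_m>0$. The matrix $\mathbf H=(\mathbf I+ww^\top/w^\top s_m)^{-1}$ gives $s_m+\mathbf H(y_m-y_{m-1})=0$. Hence a tail of $(y_m)$ is a run of the algorithm. $\square$

## 3. Majorization-minimization in fixed dimension

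Each phase in Proposition 2.6 uses a new coordinate. We now prove that in a fixed dimension the iterates travel only a bounded multiple of $D$.

### 3.1. A geometric inequality

**Definition 3.1** (Chains). A *chain* is a finite sequence of triples $(x_i,u_i,\delta_i)$, with points $x_i\in\mathbb R^p$, unit directions $u_i$ and margins $\delta_i>0$, such that

$$u_i^\top(x_j-x_i)\ge\delta_i\quad\text{for all } i<j .$$

Its *total margin*, *length* and *depth* are

$$\ell=\sum_i\delta_i,\qquad\Lambda=\sum_i\|x_{i+1}-x_i\|,\qquad v=\max_{i\le l}\big[\delta_l+u_l^\top(x_l-x_i)\big].$$

All three are zero for the empty chain. We write $\ell(J)$, $\Lambda(J)$ and $v(J)$ for the subchain on an interval of indices $J$.

Each index defines a half-space that contains all later points. The depth is the largest distance from a point of the chain to one of these half-spaces.

**Lemma 3.2** (Margin inequality). *For every $p$ and $\alpha>0$, there is $C=C(p,\alpha)\ge1$ such that every chain in $\mathbb R^p$ satisfies*

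$$\ell\le\alpha\Lambda+Cv .$$

The last step of the proof makes linear functionals telescope, in the spirit of the mean-width argument of [16]. That argument needs the future of the path to lie in a pointed cone. We obtain such cones by grouping indices into blocks.

*Proof.* Fix $\alpha$. Call a compact subset $S$ of the unit sphere *good* if there are $\alpha'\in[0,\alpha)$, $\varepsilon>0$ and $C\ge1$ such that $\ell\le\alpha'\Lambda+Cv$ for every chain whose directions are all within distance $\varepsilon$ of $S$. The empty set is good. Suppose that the sphere is not.

*A minimal set of directions.* Consider a family of non-good compact sets that is totally ordered by inclusion. If its intersection were good with parameter $\varepsilon$, then by compactness some member would lie within $\varepsilon/2$ of the intersection, and would be good. Zorn's lemma therefore gives a non-good compact set $S$ whose proper compact subsets are all good. We show that $S$ is good, which is a contradiction.

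Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}S$, and write $|z|=\|\Pi z\|$ for vectors $z$. Choose a basis $w_1,\dots,w_q\in S$ of $V$ and a constant $\mu>0$ such that

$$\frac1q\sum_{k=1}^q|w_k^\top z|\ge\mu|z|\quad\text{for all }z .$$

Put $w=\frac1q\sum_kw_k$ and $\eta=\mu/8$. The sets $S_k=\{u\in S:\|u-w_k\|\ge\eta\}$ are proper compact subsets of $S$. They are thus good, with common parameters $\alpha',\varepsilon_0,C_0$.

Let $\varepsilon\le\min(\varepsilon_0,\eta)$; it will be fixed at the end. Consider a chain whose directions are within $\varepsilon$ of $S$. Say that an index $l$ has *type* $k$ if $\|u_l-w_k\|\le2\eta$. In that case,

$$|(u_l-w_k)^\top z|\le2\eta|z|+\varepsilon\|z\|\quad\text{for all }z. \tag{3.1}$$

An interval with no index of type $k$ has all its directions within $\varepsilon$ of $S_k$.

*Blocks.* Cut the chain from left to right into shortest intervals containing all $q$ types. We call them blocks. A final remainder, which misses a type, may be left over. A block without its last index also misses a type, and the margin of that index is at most the depth of the block. With $C_1=C_0+1$, each block and the remainder thus satisfy

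$$\ell(J)\le\alpha'\Lambda(J)+C_1v(J).$$

Let $\gamma=\min\{1,(\alpha-\alpha')/(3C_1)\}$, and call a block *heavy* if $v(J)>\gamma\Lambda(J)$. Summing over the blocks and the remainder gives

$$\ell\le\Big(\alpha'+\frac{\alpha-\alpha'}3\Big)\Lambda+C_1v+C_1\sum_{J\text{ heavy}}v(J). \tag{3.2}$$

*Displacements between heavy blocks.* In each heavy block $J$, choose $i\le l$ attaining $v(J)$, and put $y_J=x_i$ and $u_J=u_l$. Let $J'$ be a later heavy block and $z=y_{J'}-y_J$. The definitions give

$$u_J^\top z\ge v(J), \tag{3.3}$$

$$u_l^\top z\ge-\Lambda(J)\ge-v(J)/\gamma\quad\text{for all } l\in J, \tag{3.4}$$

$$u_l^\top z\le v+\Lambda(J')\le(1+1/\gamma)v\quad\text{for all } l\in J'. \tag{3.5}$$

Since $J$ contains every type, (3.1) and (3.4) show that $w_k^\top z\ge-E$ for every $k$, where $E=v(J)/\gamma+2\eta|z|+\varepsilon\|z\|$. Hence $w_k^\top z\ge|w_k^\top z|-2E$. Averaging over $k$ yields

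$$w^\top z\ge\frac\mu2|z|-\frac{2v(J)}\gamma-2\varepsilon\|z\|. \tag{3.6}$$

Since $J'$ also contains every type, (3.1) and (3.5) give $w^\top z\le(1+1/\gamma)v+\frac\mu4|z|+\varepsilon\|z\|$. Comparing with (3.6), we obtain

$$|z|\le Z\triangleq\frac4\mu\Big[\Big(1+\frac3\gamma\Big)v+3\varepsilon\Lambda\Big]. \tag{3.7}$$

*Telescoping.* Cover the unit ball of $V$ by $M$ balls of radius $\gamma\mu/8$ centered in it. The number $M$ depends neither on $\varepsilon$ nor on the chain. Assign each heavy block $J$ to a center $\nu$ within $\gamma\mu/8$ of $\Pi u_J$. By (3.3),

$$\nu^\top z\ge v(J)-\frac{\gamma\mu}8|z|-\varepsilon\|z\| .$$

Adding $\gamma/4$ times (3.6) cancels the term in $|z|$:

$$\Big(\nu+\frac\gamma4w\Big)^\top(y_{J'}-y_J)\ge\frac{v(J)}2-2\varepsilon\|y_{J'}-y_J\| .$$

Sum this over consecutive pairs $J,J'$ among the heavy blocks assigned to $\nu$. The left side telescopes. It is at most $2Z$ by (3.7), because $\nu+\frac\gamma4w$ lies in $V$ and has norm at most $2$. The distances on the right add up to at most $\Lambda$, and the last block assigned to $\nu$ has depth at most $v$. Consequently,

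$$\sum_{J\text{ heavy}}v(J)\le M(4Z+4\varepsilon\Lambda+v)\le C_2(v+\varepsilon\Lambda),$$

where $C_2$ depends neither on $\varepsilon$ nor on the chain. Choose $\varepsilon$ with $C_1C_2\varepsilon\le(\alpha-\alpha')/3$. Then (3.2) shows that $S$ is good. $\square$

We apply the inequality to points that follow nested convex sets and do not move much more than necessary. The sets may be unbounded.

**Lemma 3.3** (Following nested convex sets). *Let $\Gamma_1\supseteq\dots\supseteq\Gamma_N$ be closed convex subsets of $\mathbb R^p$ containing a point $z$. Let $x_0\in\mathbb R^p$, $x_k\in\Gamma_k$ for $k\ge1$, and $\delta_k\triangleq\operatorname{dist}(x_k,\Gamma_{k+1})$. Suppose that, for some $A\ge1$ and $B\ge0$,*

$$\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|\le A\sum_{k=i}^{j-1}\delta_k+B\quad\text{for all }0\le i<j\le N. \tag{3.8}$$

*Then $\sum_{k<N}\delta_k\le C(p,A)\,(\|x_0-z\|+B)$.*

*Proof.* We may assume that $z=0$ and $\|x_0\|+B=1$. Indeed, if this sum is zero, then all the points are zero.

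*Margins over an interval.* Fix $i<j$. For each $k\in[i,j)$ with $\delta_k>0$, let $u_k$ be the unit vector pointing from $x_k$ to its projection onto $\Gamma_{k+1}$. Then $u_k^\top(y-x_k)\ge\delta_k$ for all $y\in\Gamma_{k+1}$. These indices form a chain with

$$\Lambda\le A\ell+B,\qquad v\le d_{ij}\triangleq\max_{i\le k<j}\operatorname{dist}(x_k,\Gamma_j).$$

Apply Lemma 3.2 with $\alpha=1/(2A)$, and then (3.8). For a constant $C_1=C_1(p,A)\ge1$, this gives

$$\sum_{k=i}^{j-1}\delta_k\le B+C_1d_{ij},\qquad\|x_j-x_i\|\le2B+C_1d_{ij}. \tag{3.9}$$

Since $d_{0N}\le\max_k\|x_k\|$, it remains to bound this maximum.

*The points cannot escape.* Put $\beta=1/(2C_1)$ and $b=\max\{2(A+4),1/\beta\}$. For $m\ge1$, let $t_m$ be the first index with $\|x_{t_m}\|\ge b^m$, if there is one. As $\delta_k\le\|x_k\|$, condition (3.8) gives $\|x_{t_m}\|\le(A+2)b^m$. Whenever $t_{m+1}$ exists, it follows that

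$$\|x_{t_{m+1}}-x_{t_m}\|-2B\ge b^{m+1}/2 .$$

By (3.9), some point $y_m=x_k$ with $t_m\le k<t_{m+1}$ is at distance at least $\beta b^{m+1}$ from $\Gamma_{t_{m+1}}$. In particular, $b^m\le\|y_m\|<b^{m+1}$.

For $m'>m$, the set $\Gamma_{t_{m+1}}$ contains $0$ and $y_{m'}$. It therefore contains $\|y_m\|\,y_{m'}/\|y_{m'}\|$. The unit vectors $y_m/\|y_m\|$ are thus $\beta$-separated, and there are at most $(1+2/\beta)^p$ of them. This bounds $\max_k\|x_k\|$ in terms of $p$ and $A$. $\square$

### 3.2. Convergence analysis

**Proposition 3.4** (Fixed-dimension analysis for $\mathcal S_{L,\rho}$). *Assume (A) and $g_n\in\mathcal S_{L,\rho}(f,\theta_{n-1})$ with $0<\rho\le L$. The iterates of Algorithm 1 converge to a minimizer of $f$ over $\Theta$. Moreover, for a constant $C=C(p,K)$,*

$$\sum_{n\ge1}\|\theta_n-\theta_{n-1}\|\le CD,\qquad f(\theta_n)-f^\star\le\frac{CLD^2}{n}\quad(n\ge1).$$

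*Proof.* The sets $\Gamma_n=\{\theta\in\Theta:f(\theta)\le f(\theta_n)\}$ are nested, closed and convex, and they contain $\theta^\star$. For $\theta\in\Gamma_n$, inequality (2.1) gives $\|\theta_n-\theta\|\le\sqrt K\|\theta_{n-1}-\theta\|$. Hence

$$\|\theta_n-\theta_{n-1}\|\le(1+\sqrt K)\operatorname{dist}(\theta_{n-1},\Gamma_n).$$

Lemma 3.3, with $A=1+\sqrt K$ and $B=0$, bounds the length. The iterates therefore converge, and $R_n/D$ is bounded in terms of $p$ and $K$. Lemma 2.3 with $\alpha=1$ gives the rate, so the limit is optimal. $\square$

By Proposition 2.6(ii), the constant in each of the two bounds must grow at least exponentially with $p$ whenever $K>1$. By Proposition 2.8, the assumption $\rho>0$ cannot be removed.

## 4. The incremental scheme MISO and other descent methods

MISO need not decrease $f$ at every iteration, so the previous proof does not apply directly. We first extend it to methods that decrease an upper estimate of $f$.

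### 4.1. Descent of an upper estimate

**Lemma 4.1** (Finite length under approximate descent). *Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer $\theta^\star$. Let $a\in(0,1]$, $b\ge1$ and $B\ge0$. Suppose that points $y_k$ and real numbers $G_k$ and $\sigma_k\in[0,B]$, for $k\ge0$, satisfy:*

*(i) $f(y_k)\le G_k\le f(y_k)+\sigma_k^2$ and $G_{k+1}\le G_k-a\sigma_k^2$;*

*(ii) $f(\theta)\ge f(y_k)-b\sigma_k\|\theta-y_k\|$ for all $\theta$;*

*(iii) $\sum_{k=i}^{j-1}\|y_{k+1}-y_k\|\le b\sum_{k=i}^{j-1}\sigma_k+B$ for all $i<j$.*

*Then $\sum_k\sigma_k\le C(p,a,b)\,(\|y_0-\theta^\star\|+B)$.*

*Proof.* We extract a subsequence to which Lemma 3.3 applies.

*Selection.* Let $m=\lceil8/a\rceil+1$. Call an index $k$ *marked* if $a\sum_{l=k}^{k+m-1}\sigma_l^2>2\sigma_k^2$. A marked index has $\sigma_k>0$, since otherwise (i) and (ii) would give $G_{k+m}<G_k=f(\theta^\star)$. If $k$ is unmarked, then $\sigma_l\le\sqrt{2/a}\,\sigma_k$ for all $l\in[k,k+m)$, and some $l\in(k,k+m)$ has $\sigma_l\le\sigma_k/2$.

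Walk through the indices, starting from $0$. From a marked $k$, jump to $k+m$. From an unmarked $k$, jump to such an $l$. The marked indices visited, $k_0<k_1<\cdots$, cut the non-negative integers into segments. Since $\sigma$ at least halves with each unmarked jump, every segment $J$, finite or not, satisfies

$$\sum_{l\in J}\sigma_l\le C_1\sup_{l\in J}\sigma_l,\qquad C_1\triangleq m+2m\sqrt{2/a}.$$

The initial segment, and the final one if it exists, contribute at most $C_1B$ each. This settles the case where no marked index is visited.

*Margins.* Put $x_i=y_{k_i}$ and $\Gamma_i=\{\theta:f(\theta)\le G_{k_i}\}$. These closed convex sets are nested and contain $\theta^\star$, and $x_i\in\Gamma_i$. Let $J=[k_i,k_{i+1})$. Since $k_i$ is marked, (i) gives

$$f(x_i)-G_{k_{i+1}}\ge a\sum_{l\in J}\sigma_l^2-\sigma_{k_i}^2\ge\frac a2\sum_{l\in J}\sigma_l^2 .$$

By (ii),

$$\operatorname{dist}(x_i,\Gamma_{i+1})\ge\frac{a\sum_{l\in J}\sigma_l^2}{2b\,\sigma_{k_i}}\ge\frac a{2b}\max_{l\in J}\sigma_l\ge\frac a{2bC_1}\sum_{l\in J}\sigma_l .$$

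With (iii), this proves (3.8) for $A=2b^2C_1/a$. Also, $\|x_0-\theta^\star\|\le\|y_0-\theta^\star\|+(bC_1+1)B$. Lemma 3.3 bounds the sum of the distances, and hence the sum of the $\sigma_l$ over the remaining segments. $\square$

### 4.2. Convergence analysis of MISO

> **Algorithm 2** (MISO [15]). Start from $\theta_0\in\Theta$ and surrogates $g_0^t$ of $f^t$ near $\theta_0$. For $n\ge1$, draw $\hat t_n$ uniformly and independently of the past. Replace the surrogate of $f^{\hat t_n}$ by one near $\theta_{n-1}$, and keep the others. Let $\theta_n$ minimize $\bar g_n\triangleq\frac1T\sum_tg_n^t$ over $\Theta$.

The new surrogate may depend measurably on $\hat t_n$ and on the past. The individual functions $f^t$ need not be convex.

**Proposition 4.2** (Fixed-dimension analysis for MISO). *Assume (A), and that all surrogates in Algorithm 2 are majorizing and of class $\mathcal S_{L,\rho}$ with $0<\rho\le L$. With probability one, the iterates converge to a minimizer of $f$ over $\Theta$. Moreover, for a constant $C=C(p,T,K)$,*

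$$\mathbb E\Big[\Big(\sum_{n\ge1}\|\theta_n-\theta_{n-1}\|\Big)^2\Big]\le CD^2,\qquad\mathbb E[f(\theta_n)-f^\star]\le\frac{CLD^2}n\quad(n\ge1).$$

*Proof.* Rescale so that $L=1$ and $\rho=1/K$. Below, $C$ denotes constants depending only on $p,T,K$, and $\mathcal F_n$ is the history up to $\theta_n$. For $n\ge1$, let

$$h_n^t=g_n^t-f^t\ge0,\qquad G_n=\bar g_n(\theta_n),\qquad s_n^2=G_n-f(\theta_n)=\frac1T\sum_th_n^t(\theta_n),$$

with $s_n\ge0$. Since $\bar g_1\in\mathcal S_{1,\rho}(f,\theta_0)$, we have $G_1-f^\star\le D^2/2$ and $R_1\le\sqrt KD$.

*One-step estimates.* Applying (2.2) and (A.3) to $\bar g_n-f$ gives

$$f(\theta)\ge f(\theta_n)-\sqrt2\,s_n\|\theta-\theta_n\|\quad\text{for all }\theta\in\Theta. \tag{4.1}$$

Let $t=\hat t_{n+1}$ and $\Delta=\theta_{n+1}-\theta_n$. At $\theta_n$, the smooth function $\bar g_{n+1}-\bar g_n$ has value $-h_n^t(\theta_n)/T$ and gradient $-\nabla h_n^t(\theta_n)/T$. Therefore

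$$G_{n+1}\le G_n-\frac{h_n^t(\theta_n)}T,\qquad\mathbb E[G_n-G_{n+1}\mid\mathcal F_n]\ge\frac{s_n^2}T. \tag{4.2}$$

It follows that $s_n\le D$ and $\sum_n\mathbb E[s_n^2]\le TD^2/2$.

Consider the derivative of $\bar g_{n+1}$ at $\theta_n$ in the direction $\Delta$. It is at least $-\|\nabla h_n^t(\theta_n)\|\|\Delta\|/T$, because $\theta_n$ minimizes $\bar g_n$. It is at most $-\rho\|\Delta\|^2$, because $\theta_{n+1}$ minimizes the strongly convex function $\bar g_{n+1}$. By (A.3), $\|\nabla h_n^t(\theta_n)\|^2\le2Ts_n^2$, and so

$$\|\theta_{n+1}-\theta_n\|\le2Ks_n. \tag{4.3}$$

*Removing the randomness.* Let $\xi_n=1$ if $\hat t_{n+1}$ is the smallest maximizer of $t\mapsto h_n^t(\theta_n)$, and $\xi_n=0$ otherwise. Then $\mathbb E[\xi_n\mid\mathcal F_n]=1/T$, and (4.2) gives $G_{n+1}\le G_n-\xi_ns_n^2/T$.

The sums $M_n=\sum_{k=1}^{n-1}(1-T\xi_k)s_k$ form a martingale with $\mathbb E[M_n^2]\le T^2D^2/2$. By Doob's inequality, $\bar M\triangleq\sup_n|M_n|$ satisfies $\mathbb E[\bar M^2]\le2T^2D^2$. By (4.3), for all $1\le i<j$,

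$$\sum_{n=i}^{j-1}\|\theta_{n+1}-\theta_n\|\le2KT\sum_{n=i}^{j-1}\xi_ns_n+4K\bar M. \tag{4.4}$$

*Finite length.* Almost surely, $\xi_n=1$ along an infinite sequence $n_0<n_1<\cdots$. Extend $f$ by $+\infty$ outside $\Theta$. Lemma 4.1 applies to the points $\theta_{n_k}$ and the numbers $G_{n_k}$ and $s_{n_k}$, with

$$a=1/T,\qquad b=2KT,\qquad B=D+4K\bar M .$$

By (4.4), $R_{n_0}\le\sqrt KD+4K\bar M$. The lemma thus gives $\sum_n\xi_ns_n\le C(D+\bar M)$. By (4.4) again, the total length is at most $C(D+\bar M)$. This proves the first bound and the convergence of the iterates. It also gives $\mathbb E[\sup_nR_n^2]\le CD^2$.

*Rate.* Let $E_n=\mathbb E[G_n-f^\star]$. By (4.1) and the Cauchy–Schwarz inequality,

$$E_n\le\mathbb E[s_n^2+\sqrt2s_nR_n]\le CD\,\mathbb E[s_n^2]^{1/2}.$$

With (4.2), this gives $E_{n+1}\le E_n-E_n^2/(CD^2)$. As in Lemma 2.3, we deduce $E_n\le CD^2/n$. Since $f(\theta_n)\le G_n$, the second bound follows. Finally, $G_n$ is non-increasing, so $G_n\to f^\star$ almost surely and the limit of the iterates is optimal. $\square$

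### 4.3. Descent methods without the KL inequality

Attouch, Bolte and Svaiter [1] isolated a sufficient decrease condition and a relative error condition. Together with the KL inequality and a suitable cluster point, these imply finite length. For convex functions with a minimizer, the two conditions alone are enough.

**Proposition 4.3** (Abstract descent methods). *Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer. Suppose that, for some $a,b>0$ and all $n\ge1$,*

$$f(\theta_n)+a\|\theta_n-\theta_{n-1}\|^2\le f(\theta_{n-1}),\qquad\operatorname{dist}(0,\partial f(\theta_n))\le b\|\theta_n-\theta_{n-1}\| .$$

*Then $\sum_n\|\theta_n-\theta_{n-1}\|<\infty$, and $\theta_n$ converges to a minimizer.*

*Proof.* Rescale $f$ so that $a=1$, and increase $b$ so that $b\ge1$. Take $y_k=\theta_{k+1}$, $\sigma_k=\|\theta_{k+1}-\theta_k\|$ and $G_k=f(y_k)+\sigma_k^2$. The $\sigma_k$ are square-summable, so $B=\sup_k\sigma_k$ is finite.

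The two assumptions give (i) and (ii) of Lemma 4.1. Condition (iii) holds because $\|y_{k+1}-y_k\|=\sigma_{k+1}$. The length is therefore finite. By (ii), $f(y_k)$ tends to $\min f$, and lower semicontinuity shows that the limit is a minimizer. $\square$

These two conditions are the ones usually verified for cyclic block proximal gradient methods [8] and for variable-metric forward-backward methods. They hold when the smooth part has a globally Lipschitz gradient, the quadratic models majorize it, and the metrics are uniformly bounded above and below. On convex problems with a solution, the iterates of these methods thus converge, however the metric changes between iterations.

## 5. Conclusion

The condition $\rho\ge L$ of [15] is exactly the threshold for a dimension-free $O(LD^2/n)$ guarantee. Below it, the conditioning of the surrogates enters the exponent of the rate. In fixed dimension the threshold is $\rho>0$ instead, and both the batch and the incremental schemes then have trajectories of finite length.

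Two quantitative questions remain open. The exponent $1/\chi$ is exact for strongly convex errors, but for the whole class $\mathcal S_{L,\rho}$ we only locate it between $1/(2\sqrt K-1)$ and $2\sqrt K/(K+1)$, two values within a factor of four. Also, the proof of Lemma 3.2 gives no explicit constant, so we do not know whether the exponential growth in Proposition 2.6(ii) is the worst possible.

## Appendix A. Useful results

If $h$ is $\rho$-strongly convex and $L$-smooth, then for $\Delta=y-x$ and $d=\nabla h(y)-\nabla h(x)$, we have [18, Thm. 2.1.12]

$$d^\top\Delta\ge\frac{L\rho\|\Delta\|^2+\|d\|^2}{L+\rho}\ge\frac{\|d\|\|\Delta\|}\chi. \tag{A.1}$$

If $y$ is a unit vector, then $2yy^\top-\mathbf I$ is orthogonal. Hence, for all vectors $s$ and $\Delta$,

$$2(s^\top y)(\Delta^\top y)\le\|s\|\|\Delta\|+s^\top\Delta. \tag{A.2}$$

If $h\ge0$ is $L$-smooth on $\mathbb R^p$, evaluating $h$ at $\theta-\nabla h(\theta)/L$ gives

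$$\|\nabla h(\theta)\|^2\le2Lh(\theta). \tag{A.3}$$

Finally, the Moreau envelope $\tilde f(\theta)=\min_z[f(z)+\frac\rho2\|z-\theta\|^2]$ of a convex function $f$ is convex and $\rho$-smooth. If $s\in\partial f(z)$, then at $z+s/\rho$ the envelope has gradient $s$ and value $f(z)+\|s\|^2/(2\rho)$.
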